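\documentclass[11pt,reqno]{amsart}
\usepackage[shortlabels]{enumitem}
\usepackage{mathtools,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ini}{in}

\begin{document}
\title[The cost of stable inversion]{The multiplicative cost of stable direct inversion: generic field extensions and Toeplitz systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Frobenius inversion reduces a matrix inversion over a quadratic extension to five matrix multiplications and inversions over the base field. We ask how this number must grow with the degree $d$ of the extension if the algorithm is to be numerically stable. Our algorithms are finite, do not depend on the working precision, and use rational operations and comparisons. Additions, multiplications by constants, and comparisons are free. An algorithm is $C$-stable if its relative error is at most $1/2$ whenever the unit roundoff is below a constant multiple of $\kappa^{-C}$, where $\kappa$ is the condition number. Fix $0<\gamma\le1$ and let $C\le d^{1-\gamma}$. For every extension with Galois group $S_d$ of a subfield of $\mathbb{R}$, we prove that $C$-stable inversion takes $\Omega(d\log d)$ multiplications and divisions, already for $1\times1$ matrices. Multiplication in the same field takes $2d-1$. The same lower bound holds, with arbitrary real constants, for solving a positive definite Hankel or Toeplitz system. Conversely, over any extension of degree $d$ of a subfield of $\mathbb{R}$, every invertible matrix can be inverted with $d$ matrix inversions and $O(d\log d)$ matrix multiplications over the base field. For $1\times1$ matrices, and for Hankel and Toeplitz systems, this method is $O(\log d)$-stable. The lower bounds are therefore tight from this level of stability onward.
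\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $\mathbb{F}=\Bbbk[\xi]$ be a field extension of degree $d$. If $d=2$ and $\xi^2=-\tau$, a generic matrix over $\mathbb{F}$ can be inverted by the formula
\begin{equation}\label{eq:frob}
(A+\xi B)^{-1}=(A+\tau BA^{-1}B)^{-1}-\xi A^{-1}B(A+\tau BA^{-1}B)^{-1},
\end{equation}
with two inversions and three multiplications over $\Bbbk$. Dai, Lim, and Ye \cite{DLY} call this \emph{Frobenius inversion} and study its optimality. They iterate it along towers of quadratic extensions, at a cost of $d$ inversions and $O(d^{\log_23})$ multiplications, and they leave rounding error analysis to future work. This raises two questions. What is the least possible cost in degree $d$? And how much of the accuracy survives in rounded arithmetic?

We show that the first question can be answered once it is asked together with the second. Say that an algorithm is \emph{$C$-stable} if $C\log_2\kappa+O(1)$ bits of working precision give it one correct bit, where $\kappa$ is the condition number of the input. Backward stable algorithms have $C=1$, normal equations have $C=2$, and logarithmic stability \cite{DDH} corresponds to $C=\operatorname{polylog}d$. The precise model is in Section~\ref{sec:model}. It allows rational operations and any number of comparisons, and so it allows pivoting.

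Our main result, Theorem~\ref{thm:lower}, says that if $C\le d^{1-\gamma}$ with $0<\gamma\le1$, then a $C$-stable algorithm needs at least
\begin{equation}\label{eq:main}
\frac{\gamma}{36}\,d\ln d-\frac{3d}{\gamma}
\end{equation}
multiplications and divisions for each of the following problems:
\begin{enumerate}[\normalfont(a)]
\item inversion in an extension of degree $d$ of a field $\Bbbk\subseteq\mathbb{R}$, with constants from $\Bbbk$, when the normal closure has Galois group $S_d$;
\item solving a positive definite Hankel system of order $d$, with constants from $\mathbb{R}$;
\item solving a symmetric positive definite Toeplitz system of order $2d$, with constants from $\mathbb{R}$.
\end{enumerate}
The condition in (a) is the generic one. An explicit example in every degree is $\Bbbk=\mathbb{Q}$ with $\xi^d=\xi+1$ \cite{Osada}.

The order $d\log d$ is attained. For any extension of degree $d$ of a field $\Bbbk\subseteq\mathbb{R}$, we invert every matrix in $\GL_n(\mathbb{F})$ with $d$ inversions and $O(d\log d)$ multiplications in $\Bbbk^{n\times n}$, counting transposition as free (Theorem~\ref{thm:upper}). The method is a superfast structured solver of a known type. We show that it is $O(\log d)$-stable for all three problems (Corollary~\ref{cor:stable}). Thus superfast Toeplitz solvers have optimal multiplicative cost among logarithmically stable direct methods.

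\subsection{Why stability forces multiplications}\label{sec:why}

Over $\mathbb{C}$, inversion in $\mathbb{F}$ amounts to inverting the $d$ conjugates $x_1,\dots,x_d$ of the input. A superlinear lower bound must therefore use the fact that an algorithm over $\Bbbk$ cannot tell these apart. Our proof has three steps.

We first give the conjugates graded sizes, chosen at random, and follow the dominant monomial of each computed quantity. The smallest conjugates must eventually enter such a monomial, because they determine the size of the answer.

We then show that only a small fraction of the conjugates can enter at any one time. A monomial with many new variables would have to be assembled from monomials with fewer. With high probability some stage of this assembly lies below the rounding errors.

The algorithm has now sorted the conjugates into many ordered groups. By Galois symmetry, the same polynomials sort every permutation of them. So a certain Newton polytope has $d^{\Omega(d)}$ vertices, whereas a computation with $s$ multiplications and divisions can produce only $2^{O(d+s)}$.

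\subsection*{Caveat}
We do not obtain a superlinear bound without the stability assumption. Our lower bound does not cover square roots, or methods whose length or constants depend on the precision, as those of iterative methods do. It also does not cover extensions with small Galois groups, such as the quadratic towers of \cite{DLY} with $d\ge4$. For matrices over $\mathbb{F}$, it applies to algorithms that serve all sizes $n$, as \eqref{eq:frob} does, and are stable for $n=1$.

\subsection{Previous works}\label{sec:prev}

Frobenius inversion has been extended to quaternion matrices in \cite{CUY}. Multiplication in $\mathbb{F}$ takes $2d-1$ multiplications in an infinite base field \cite{BCS}, and so does a Toeplitz matrix-vector product \cite{YL}. The superfast solvers of Morf \cite{Morf}, Bitmead and Anderson \cite{BA}, and Brent, Gustavson, and Yun \cite{BGY} take $O(d\log d)$ multiplications and divisions when linear operations are free. Section~\ref{sec:exact} combines Pan's change of displacement structure \cite{Pan} with the recursion of Cardinal \cite{Cardinal} and of Jeannerod and Mouilleron \cite{JM}. Its error analysis follows the treatment of recursive inversion by Demmel, Dumitriu, and Holtz \cite{DDH}. We claim no new technique in that part.

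The closest lower bound is due to Strassen \cite{Strassen}. He proved that computing all the quotients in Euclid's algorithm takes $\Theta(d\log d)$ multiplications and divisions. This does not bound the cost of the inverse, since an algorithm need not produce those quotients. B\"urgisser and Lotz \cite{BL} proved bounds of order $d\log d$ for polynomial multiplication and division. Their bounds count linear operations and require bounded constants. We know of no earlier superlinear bound on the multiplications and divisions in (a), (b), or (c), with or without stability.

The idea that stability can force arithmetic goes back to Miller \cite{Miller}, for bilinear problems and a much stronger notion of stability. See \cite{DL} for a recent view. Rounding errors are treated as adversarial variables in \cite{DDH2}. The use of Milnor's bound on Betti numbers in complexity theory follows Ben-Or \cite{BenOr} and Yao \cite{Yao}. The independence of the cycles attached to the vertices of a Newton polytope is due to Mkrtchyan and Yuzhakov \cite{MY}, and we include its short proof.

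\subsection{Notations and conventions}

Throughout, $\Bbbk$ is a subfield of $\mathbb{R}$ and $d\ge2$. Vectors carry the Euclidean norm and matrices the spectral norm, and $\kappa(X)=\lVert X\rVert\lVert X^{-1}\rVert$. We write $f\asymp g$ if $f/g$ is bounded above and below by positive constants. The \emph{Newton polytope} of a polynomial is the convex hull of its exponent vectors.

\section{Inversion over field extensions in exact arithmetic}\label{sec:exact}

In this section a \emph{block} is an element of $\Bbbk^{n\times n}$. We count multiplications and inversions of blocks. Linear combinations with coefficients in $\Bbbk$ and transposition are free. A constant matrix $V$ acts on block vectors as $V\otimes I_n$.

\subsection{Cauchy-like matrices}

Fix rational numbers $\lambda_i,\mu_j$ with $\lambda_i\ne\mu_j$ for all $i,j$, and put $D_\lambda=\diag(\lambda_i)$, $D_\mu=\diag(\mu_j)$. Let $L$ and $R$ be block matrices of sizes $m\times4$ and $4\times m$. They \emph{generate} the unique $m\times m$ block matrix $M$ with
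\begin{equation}\label{eq:disp}
D_\lambda M-MD_\mu=LR.
\end{equation}
If $L_i$ is the $i$th block row of $L$ and $R_j$ the $j$th block column of $R$, then
\begin{equation}\label{eq:matvec}
(Mv)_i=L_i\sum_j\frac{R_jv_j}{\lambda_i-\mu_j}.
\end{equation}
So $M$, or any submatrix, can be applied to a block vector with $O(m)$ multiplications. The same holds from the other side. If $M$ is invertible, put $Y=M^{-1}L$ and $Z=RM^{-1}$. Then $M^{-1}D_\lambda-D_\mu M^{-1}=YZ$, so $Y$ and $Z$ let us apply $M^{-1}$ in the same way.

\begin{algorithm}[htb]
\caption{Inversion of a Cauchy-like matrix}\label{alg:cauchy}
\begin{algorithmic}[1]
\Require generators $(L,R)$ of an $m\times m$ block matrix $M$
\State if $m=1$, form and invert $M$, and return $(M^{-1}L,RM^{-1})$;
\State partition $M$, $L$, $R$ after the first $\lceil m/2\rceil$ indices;
\State recursively compute $(Y_1,Z_1)$ from $(L_1,R_1)$;
\State compute $L'=L_2-M_{21}Y_1$ and $R'=R_2-Z_1M_{12}$;\label{step:schur}
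\State recursively compute $(Y',Z')$ from $(L',R')$;
\State compute $Y=\begin{bsmallmatrix}Y_1-M_{11}^{-1}M_{12}Y'\\ Y'\end{bsmallmatrix}$ and $Z=[\,Z_1-Z'M_{21}M_{11}^{-1},\;Z'\,]$;\label{step:back}
\Ensure $Y=M^{-1}L$ and $Z=RM^{-1}$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:cauchy}
If all leading principal block submatrices of $M$ are invertible, then Algorithm~\ref{alg:cauchy} is correct. It takes $m$ inversions and $O(m\log 2m)$ multiplications.
\end{lemma}
\begin{proof}
Multiply \eqref{eq:disp} by $[-M_{21}M_{11}^{-1},\,I]$ on the left and by $\begin{bsmallmatrix}-M_{11}^{-1}M_{12}\\ I\end{bsmallmatrix}$ on the right. The result says that $(L',R')$ generates the Schur complement $M_{22}-M_{21}M_{11}^{-1}M_{12}$, for the trailing $\lambda_i$ and $\mu_j$. This complement inherits the hypothesis. Step~\ref{step:back} is back substitution. By \eqref{eq:matvec}, Steps~\ref{step:schur} and \ref{step:back} take $O(m)$ multiplications, and the counts follow.
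\end{proof}

\subsection{Hankel systems and field extensions}

\begin{lemma}\label{lem:hankel}
Let $H=(h_{i+j})_{i,j=0}^{d-1}$ be an invertible block Hankel matrix and $b$ a block vector. Then $H^{-1}b$ can be computed, without branching, with $d$ inversions and $O(d\log d)$ multiplications.
\end{lemma}
\begin{proof}
A constant linear map gives blocks $\widetilde h_k$ with $h_l=\sum_{k=1}^{2d-1}k^l\widetilde h_k$ for $0\le l\le 2d-2$. Then $(Hv)_i=\sum_kk^i\widetilde h_k\bigl(\sum_jk^jv_j\bigr)$. So $H$ and $H^\tp$ can be applied to a block vector, from either side, with $2d-1$ multiplications.

Take $\lambda_i=i+1$ and $\mu_i=1/(i+1)$ for $i=1,\dots,d$. Let $A$ be the companion matrix with eigenvalues $\mu_i$, so that $Ae_j=e_{j+1}$ for $0\le j<d-1$. Write $A=VD_\mu V^{-1}$ with $V$ rational. Let $U$ be the cyclic shift $e_j\mapsto e_{j+1\bmod d}$.

The matrix $HA-U^\tp H$ vanishes outside its last block row and column. It therefore equals $FG$, with $F$ of block size $d\times2$ and $G$ of block size $2\times d$, both available at no cost. As $U$ is orthogonal,
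\[
A^\tp H^\tp HA-H^\tp H=(HA)^\tp FG+(FG)^\tp U^\tp H.
\]
Hence $M\coloneqq V^\tp H^\tp HV$ satisfies \eqref{eq:disp} with
\[
L=-D_\lambda V^\tp\begin{bmatrix}A^\tp H^\tp F& G^\tp\end{bmatrix},\qquad
R=\begin{bmatrix}G\\ F^\tp U^\tp H\end{bmatrix}V.
\]
These generators cost $O(d)$ multiplications. Since $M$ is positive definite, Lemma~\ref{lem:cauchy} applies. Finally, $H^{-1}b=VM^{-1}V^\tp H^\tp b$ costs $O(d)$ further multiplications.
\end{proof}

\begin{theorem}[Inversion over an extension of degree $d$]\label{thm:upper}
Let $\mathbb{F}$ be an extension of degree $d$ of $\Bbbk\subseteq\mathbb{R}$. There is one algorithm, without branching, that inverts every $X\in\GL_n(\mathbb{F})$, for every $n$, with $d$ inversions and $O(d\log d)$ multiplications in $\Bbbk^{n\times n}$, apart from linear combinations and transpositions.
\end{theorem}
\begin{proof}
Write $\mathbb{F}=\Bbbk[\xi]$ and put $h_l=\Tr(\xi^lX)$, with the field trace taken entrywise. The trace form is nondegenerate. So $\sum_j\xi^jY_j$ is the inverse of $X$ if and only if
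\[
\sum_{j=0}^{d-1}h_{i+j}Y_j=\Tr(\xi^i)I,\qquad i=0,\dots,d-1.
\]
Let $W$ be the Vandermonde matrix of the conjugates of $\xi$, and let $X_1,\dots,X_d$ be the conjugates of $X$. The matrix of this system is
\begin{equation}\label{eq:vand}
H=W\diag(X_1,\dots,X_d)W^\tp,
\end{equation}
which is invertible. Now apply Lemma~\ref{lem:hankel}.
\end{proof}

\section{Inversion in rounded arithmetic}\label{sec:rounded}

\subsection{Algorithms and stability}\label{sec:model}

From now on all quantities are scalars. An \emph{algorithm over $\Bbbk$} is a finite rooted tree that acts on a list of real inputs. An \emph{operand} at a node is an affine combination, with coefficients in $\Bbbk$, of the inputs and of the values computed above that node. A node does one of four things:
\begin{itemize}
\item it computes the product of two operands;
\item it computes the reciprocal of an operand, which is then called a \emph{divisor};
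\item it branches according to whether an operand is negative, zero, or positive;
\item it outputs a list of operands and stops.
\end{itemize}
Nodes of the first two kinds are \emph{gates}. The \emph{cost} is the largest number of gates on a path. A general division counts as two gates.

In a \emph{run with unit roundoff $\mathsf{u}$}, the value of the $t$th gate is multiplied by $1+\delta_t$, where the $\delta_t\in[-\mathsf{u},\mathsf{u}]$ are arbitrary. Operands are evaluated exactly. Every such run is also a run in the standard model, where all operations may be rounded, so our lower bound holds there too.

The three problems are as follows.
\begin{enumerate}[\normalfont(a)]
\item \emph{Field inversion.} Let $\mathbb{F}=\Bbbk[\xi]$ have degree $d$, and let $\xi_1,\dots,\xi_d\in\mathbb{C}$ be the conjugates of $\xi$. The input is $a\in\mathbb{R}^d$, representing $X=\sum_{j=0}^{d-1}a_j\xi^j\in\mathbb{F}\otimes_\Bbbk\mathbb{R}$. Its conjugates $x_i=\sum_ja_j\xi_i^j$ are nonzero, and $\lVert X\rVert\coloneqq\max_i\lvert x_i\rvert$. The answer is $X^{-1}$, in the same basis.
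\item \emph{Hankel systems.} Here $\Bbbk=\mathbb{R}$. The input is a positive definite Hankel matrix $X$ of order $d$. The answer is $X^{-1}b$, for a fixed nonzero real vector $b$.
\item \emph{Toeplitz systems.} The same, with $X$ a symmetric positive definite Toeplitz matrix of order $2d$.
\end{enumerate}
Fixing $b$ and assuming definiteness only strengthens a lower bound.

\begin{definition}\label{def:stable}
An algorithm for one of these problems is \emph{$C$-stable} if there is $c>0$ with the following property. For every input with $1\le\lVert X\rVert\le2$, every run with $\mathsf{u}\le c\,\kappa(X)^{-C}$ avoids division by zero and has normwise relative error at most $1/2$.
\end{definition}

The constant $c$ may depend on the algorithm, and hence on $d$, in any way. Exponential growth factors are thus permitted. The error bound must, however, hold throughout the stated range. A first-order bound with an unspecified $O(\mathsf{u}^2)$ term is not enough.

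\subsection{Error analysis}

\begin{proposition}[Logarithmic stability]\label{prop:error}
There is an absolute constant $C_0$ such that, for all $d$ and $\beta$, the following holds with some $c=c(d,\beta)$. Let $H\in\GL_d(\mathbb{R})$ be Hankel and $\lVert H\rVert,\lVert b\rVert\le\beta$. If
\[
c\,(1+\lVert H^{-1}\rVert)^{C_0\ln d}\,\mathsf{u}\le1,
\]
then the algorithm of Lemma~\ref{lem:hankel} avoids division by zero, and its absolute error is at most the left side. This remains true if the linear operations are also rounded.
\end{proposition}
\begin{proof}
Below, $c$ denotes constants that depend only on $d$ and $\beta$. Let $(L,R)$ generate $M$. Let $M^{(j)}$ be the Schur complement after eliminating $j\ge0$ indices, and let $(L^{(j)},R^{(j)})$ be its generators, defined as in Step~\ref{step:schur}. For $K\ge1$, call $(L,R)$ \emph{$K$-tame} if all $L^{(j)}$, all $R^{(j)}$, and the inverses of all leading principal submatrices of all $M^{(j)}$ exist and have norm at most $K$. By the quotient formula for Schur complements, the exact inputs of both recursive calls are then $K$-tame.

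There is an absolute constant $\chi$ such that, for a $K$-tame pair and $\mathsf{u}\le\theta\le(cK^\chi)^{-1}$, the following hold.
\begin{enumerate}[\normalfont(i)]
\item Changing $(L,R)$ by $\theta$ changes $Y$, $Z$, and all matrices in the definition of tameness by at most $cK^\chi\theta$. In particular, the new pair is $2K$-tame.
\item If the data of Step~\ref{step:schur} or \ref{step:back} have error at most $\theta$, then its computed results have error at most $cK^\chi\theta$.
\end{enumerate}
For (i), these matrices are polynomials of absolutely bounded degree in $L$, $R$, and the inverses of the leading principal submatrices of $M$, so the usual perturbation bound for inverses applies. For (ii), each of the two steps is a division-free computation of absolutely bounded degree on data of norm at most $cK^2$.

We claim that on a $K$-tame pair of order at most $2^h$, Algorithm~\ref{alg:cauchy} avoids division by zero and has error at most $c_hK^{3\chi(h+1)}\mathsf{u}$, whenever this quantity is at most one. For $h=0$ the only divisor has modulus at least $1/K$ and error at most $cK^2\mathsf{u}$, so the claim holds if $\chi$ is large enough.

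For $h>0$, put $\theta=c_{h-1}(2K)^{3\chi h}\mathsf{u}$. The first call has error at most $\theta$. By (ii), the computed $(L',R')$ has error at most $cK^\chi\theta$, and by (i) it is $2K$-tame. The second call solves this perturbed problem with error at most $\theta$. By (i), its result is within $cK^{2\chi}\theta$ of the exact $(Y',Z')$. By (ii), the final error is at most $cK^{3\chi}\theta$. Taking $c_h$ large gives the claim, together with the smallness conditions just used.

In Lemma~\ref{lem:hankel}, $M$ is positive definite, so the inverse of each principal submatrix has norm at most $\lVert M^{-1}\rVert$. Its generators are therefore $K$-tame with $K=c(1+\lVert H^{-1}\rVert)^2$. They are computed with error at most $c\mathsf{u}$. Apply (i) and the claim with $h=\lceil\log_2d\rceil$. The final product $VM^{-1}V^\tp H^\tp b$ is handled as in (ii).
\end{proof}

Reversing the rows of a Toeplitz matrix gives a Hankel matrix. In problem (a), equation \eqref{eq:vand} gives $\lVert H\rVert\asymp\lVert X\rVert$ and $\lVert H^{-1}\rVert\asymp\lVert X^{-1}\rVert$. In all three problems the norm of the answer is bounded below when $\lVert X\rVert\le2$. We obtain the following.

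\begin{corollary}\label{cor:stable}
There is an absolute constant $C_1$ such that each of the problems {\normalfont(a), (b), (c)} has a $(C_1\ln d)$-stable algorithm of cost $O(d\log d)$.
\end{corollary}

\section{Optimality among stable algorithms}\label{sec:lower}

\begin{theorem}[Cost of stable inversion]\label{thm:lower}
Consider problem {\normalfont(b)} or {\normalfont(c)}, or problem {\normalfont(a)} for an extension whose normal closure has Galois group $S_d$. Let $0<\gamma\le1$ and $C\le d^{1-\gamma}$. Then every $C$-stable algorithm has cost
\[
s\ge\frac{\gamma}{36}\,d\ln d-\frac{3d}{\gamma}.
\]
\end{theorem}

Fix such an algorithm. Since $\kappa\ge1$, we may take $C=d^{1-\gamma}$. Let $r$ be the least even integer with $r\ge d^{1-\gamma/4}$, and set
\begin{equation}\label{eq:param}
q=\lfloor(d-1)/r\rfloor,\qquad \sigma=Cq,\qquad p=\lceil8/\gamma\rceil,\qquad J=3^{p-1}.
\end{equation}
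Then
\begin{equation}\label{eq:small}
r\le3d^{1-\gamma/4},\qquad (\sigma/r)^p\le(Cd/r^2)^p\le d^{-\gamma p/2}\le d^{-4}.
\end{equation}
If $q=0$, then $d^{\gamma/4}\le3$ and the asserted bound is negative. So we assume $q\ge1$. We may also assume $s\le d^2$.

\subsection{Symmetric coordinates}

Each of the three problems contains a diagonal problem whose coordinates the algorithm cannot distinguish. In problem (a), list the real $\xi_i$ first and then the complex conjugate pairs. Let $\mathcal{X}$ be the set of $x\in(\mathbb{C}^\times)^d$ such that $x_j=\overline{x_i}$ whenever $\xi_j=\overline{\xi_i}$. In problems (b) and (c), let $\mathcal{X}=(0,\infty)^d$.

\begin{lemma}\label{lem:coord}
There are fields $\Bbbk_0\subseteq\mathbb{L}\subseteq\mathbb{C}$, with $\Bbbk_0$ containing the constants of the algorithm, and vectors $E_1,\dots,E_d$ over $\mathbb{L}$, with the following properties.
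\begin{enumerate}[\normalfont(i)]
\item For every $\pi\in S_d$, some automorphism $\varphi_\pi$ of $\mathbb{L}$ over $\Bbbk_0$ sends each $E_i$ to $E_{\pi(i)}$.
\item For $x\in\mathcal{X}$, the vector $X(x)\coloneqq\sum_ix_iE_i$ is a valid input, and $\lVert X(x)\rVert\asymp\max_i\lvert x_i\rvert$. Both $\lVert X(x)^{-1}\rVert$ and the norm of the answer are $\asymp\max_i\lvert x_i\rvert^{-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a), take $\Bbbk_0=\Bbbk$ and $\mathbb{L}=\Bbbk(\xi_1,\dots,\xi_d)$. Let $E_i$ be the coefficient vector of the polynomial $\prod_{j\ne i}(z-\xi_j)/(\xi_i-\xi_j)$. Then $X(x)$ has conjugates $x_1,\dots,x_d$, which gives (ii). Property (i) is the assumption on the Galois group.

In (b) and (c), let $\Bbbk_0$ be generated by the entries of $b$ and the finitely many constants of the algorithm. Choose $z_1,\dots,z_d\in(-1,1)$ algebraically independent over $\Bbbk_0$, and let $\mathbb{L}=\Bbbk_0(z_1,\dots,z_d)$. Write $z_i=\cos\vartheta_i$. Take
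\[
(E_i)_{jk}=z_i^{j+k}\quad\text{in (b)},\qquad (E_i)_{jk}=\cos\bigl((j-k)\vartheta_i\bigr)\quad\text{in (c)}.
\]
These entries are integer polynomials in $z_i$, so permuting the $z_i$ gives (i).

We have $X(x)=W\Delta(x)W^\tp$ with $\Delta(x)$ diagonal. In (b), $W$ has the columns $(z_i^j)_j$, and each $x_i$ occurs once in $\Delta(x)$. In (c), $W$ has the columns $(\cos j\vartheta_i)_j$ and $(\sin j\vartheta_i)_j$, and each $x_i$ occurs twice. In both cases $W$ is invertible, being a Vandermonde matrix up to column operations. This gives definiteness and the estimates for $X(x)$ and its inverse.

It also gives $X(x)^{-1}b=\sum_iv_i/x_i$, with vectors $v_i$ that lie in independent subspaces. The $v_i$ have entries in $\mathbb{L}$ and are permuted by the $\varphi_\pi$. They are not all zero, so none is zero. They are therefore linearly independent, and the last estimate follows.
\end{proof}

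We now run the algorithm symbolically on $X(x)$, with indeterminates $x_1,\dots,x_d$ and $\delta_1,\dots,\delta_s$. Every operand and gate in the tree becomes an element of $\mathbb{L}(x,\delta)$. We discard everything below a divisor that is identically zero. By induction along a path, each nonzero operand can be written as $P/Q$, where
\begin{itemize}
\item the \emph{numerator} $P$ is a polynomial over $\Bbbk_0$ in $\delta$ and the entries of $X(x)$;
\item $Q$ is a product of powers of the numerators of earlier divisors.
\end{itemize}
Fix one such representation for every nonzero operand. It need not be in lowest terms.

Extend $\varphi_\pi$ to $\mathbb{L}(x,\delta)$ by $x_i\mapsto x_{\pi(i)}$ and $\delta_t\mapsto\delta_t$. It fixes the entries of $X(x)$, and hence all operands, gates, and numerators. In particular:
\begin{equation}\label{eq:sym}
\text{the set of monomials of each numerator is invariant under permutations of }x_1,\dots,x_d.
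\end{equation}

\subsection{Graded inputs}

Divide $\{1,\dots,d\}$ into consecutive intervals $I_0,I_1,\dots,I_q$, called \emph{layers}, with $\lvert I_k\rvert=r$ for $k\ge1$. Then $1\le\lvert I_0\rvert\le r$. In problem (a) no conjugate pair is split between layers, because $r$ is even.

Put $w_0=0$, and choose $w_k$ uniformly in $(k-1,k)$, independently for $k=1,\dots,q$. Give $x_i$ the weight $w_k$ if $i\in I_k$, and give every $\delta_t$ the weight $\sigma$. For a nonzero polynomial $P$, let $\nu(P)$ be the least weight of a term, and let $\ini(P)$ be the sum of the terms of that weight. Then $\nu$ extends to a valuation on $\mathbb{L}(x,\delta)$.

Fix $y\in\mathcal{X}$ and $\eta\in\mathbb{R}^s$ such that $1<\lVert\sum_{i\in I_0}y_iE_i\rVert<2$, and such that no nonempty sum of terms of any numerator vanishes at $(y,\eta)$. This is possible because the tree is finite and nonempty open subsets of $\mathcal{X}\times\mathbb{R}^s$ are Zariski dense in $\mathbb{C}^{d+s}$. Consider the run with
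\begin{equation}\label{eq:run}
x_i=y_i\varepsilon^{w_k}\quad(i\in I_k),\qquad \delta_t=\eta_t\varepsilon^\sigma,\qquad\varepsilon\to0^+.
\end{equation}
A nonzero operand $P/Q$ has the value
\begin{equation}\label{eq:asym}
\Bigl(\frac{\ini(P)(y,\eta)}{\ini(Q)(y,\eta)}+o(1)\Bigr)\varepsilon^{\nu(P)-\nu(Q)}.
\end{equation}
So for all small $\varepsilon$ the run follows a single path $\Gamma(w)$. We have $1\le\lVert X\rVert\le2$ and $\kappa(X)\asymp\varepsilon^{-w_q}$, while $\sigma>Cw_q$. Hence Definition~\ref{def:stable} applies to this run.

The \emph{reach} of a nonzero operand $P/Q$ is the largest $k$ such that a variable of layer $I_k$ occurs in $\ini(P)$. If there is no such $k$, or if the operand is zero, its reach is $0$. We will use the following consequence of \eqref{eq:sym}:
\begin{equation}\label{eq:sorted}
\parbox{0.85\textwidth}{if a monomial of $\ini(P)$ contains a variable of $I_k$, then it contains every variable of $I_0,\dots,I_{k-1}$.}
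\end{equation}
Otherwise, exchanging two variables would give a monomial of $P$ of smaller weight.

\begin{lemma}\label{lem:end}
If $w_1,\dots,w_q,\sigma$ are linearly independent over $\mathbb{Q}$, then some operand on $\Gamma(w)$ has reach $q$.
\end{lemma}
\begin{proof}
By stability and Lemma~\ref{lem:coord}, the output has norm $\asymp\varepsilon^{-w_q}$. By \eqref{eq:asym}, some output operand has valuation $-w_q$. If every operand on the path had reach less than $q$, this valuation would be an integer combination of $w_1,\dots,w_{q-1},\sigma$.
\end{proof}

\subsection{Rounding errors prevent long jumps}\label{sec:jump}

The next proposition is the main step. Operands are ordered as they occur on the path, and arbitrarily within one node.

\begin{proposition}[No long jumps]\label{prop:jump}
With probability at least $1-1/d$, the following holds for every $k<q$. The first operand on $\Gamma(w)$ of reach greater than $k$, if there is one, has reach at most $k+J$.
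\end{proposition}

There is nothing to prove for $k>q-J$. Fix $k\le q-J$, and fix $w_1,\dots,w_k$. Call the variables in the layers $I_{k+1},\dots,I_q$ \emph{hidden}. Let $\mathbb{K}$ be the field generated over $\mathbb{L}$ by $\delta$ and the other $x_i$. In this subsection $x^\alpha$ denotes a monomial in the hidden variables. Its \emph{width} is the number of distinct variables in it.

Repeat the run \eqref{eq:run} with the hidden variables set to zero. Stop before executing any node that has a numerator which becomes identically zero under this substitution. For small $\varepsilon$ this gives the \emph{reference path}. It depends only on $w_1,\dots,w_k$.

If an operand has reach at most $k$, then setting the hidden variables to zero does not change the initial form of its numerator. By \eqref{eq:asym} and induction, $\Gamma(w)$ therefore agrees with the reference path until it arrives at the first node with an operand of reach greater than $k$.

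To each nonzero gate $g$ executed on the reference path we attach a pair $(f,f')$. If $g=\ell\ell'(1+\delta_t)$ is a product, the pair is $(\ell,\ell')$. If $g=(1+\delta_t)/\ell$ is a reciprocal, the pair is $(\ell,g)$. Both members have Taylor expansions in the hidden variables,
\[
f=\sum_\alpha f_\alpha x^\alpha,\qquad f'=\sum_\alpha f'_\alpha x^\alpha,\qquad f_\alpha,f'_\alpha\in\mathbb{K},\quad f_0f'_0\ne0.
\]
For integers $t\ge0$ and $\rho\ge2$, define
\begin{equation}\label{eq:phi}
\phi_{t,\rho}(w)=\inf\,\nu\Bigl(\frac{f_\alpha f'_{\alpha'}x^{\alpha+\alpha'}}{f_0f'_0}\Bigr)\in[-\infty,\infty].
\end{equation}
The infimum is over the pairs attached to the first $t$ gates of the reference path, or to all of them if there are fewer, and over all $\alpha,\alpha'$ such that $x^{\alpha+\alpha'}$ has width between $\rho$ and $2\rho$. The infimum of the empty set is $\infty$.

If $\phi_{t,\rho}>\sigma$, then all terms of these widths lie below the rounding errors. We show that no term of width $\rho$ or more can then dominate the next operand.

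\begin{lemma}[Truncation is a rounding error]\label{lem:trunc}
Let $\ell=P/Q$ be the first operand on $\Gamma(w)$ of reach greater than $k$, and let $t$ be the number of gates executed before its node. Then $\phi_{t,\rho}(w)\ge0$ for all $\rho\ge2$. If $\phi_{t,\rho}(w)>\sigma$, then every monomial of $\ini(P)$ contains fewer than $\rho$ hidden variables.
\end{lemma}
\begin{proof}
Let $\mathcal{T}$ be the ring of series $f=\sum f_\alpha x^\alpha$ over $\mathbb{K}$ with $\nu(f_\alpha x^\alpha)\to\infty$. It carries the Gauss valuation $\nu(f)=\min_\alpha\nu(f_\alpha x^\alpha)$, which agrees with $\nu$ on polynomials. Let $\mathcal{U}$ be the set of $f\in\mathcal{T}$ with $\nu(f-f_0)>\nu(f_0)$. By the geometric series, $\mathcal{U}$ is a multiplicative group.

All numerators before $P$ lie in $\mathcal{U}$, since their initial forms contain no hidden variable. So $\mathcal{U}$ contains $Q$, the nonzero gates among $g_1,\dots,g_t$, and both members of their pairs. This proves $\phi_{t,\rho}\ge0$.

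Now suppose that $\phi_{t,\rho}>\sigma$. Let $\tau\colon\mathcal{T}\to\mathcal{T}$ delete all terms of width at least $\rho$. This map is $\mathbb{K}$-linear, does not decrease $\nu$, and preserves $\mathcal{U}$. It fixes the inputs, which are linear in $x$. For each pair $(f,f')$, the difference $(\tau f)(\tau f')-\tau(ff')$ is the sum of the terms $f_\alpha f'_{\alpha'}x^{\alpha+\alpha'}$ in which both factors have width less than $\rho$ and their product has width at least $\rho$. All such terms are included in \eqref{eq:phi}. Hence
\begin{equation}\label{eq:almost}
(\tau f)(\tau f')=\tau(ff')(1+\zeta),\qquad\nu(\zeta)>\sigma.
\end{equation}

For a nonzero gate $g_j$ with $j\le t$, define $\widetilde\delta_j\in\mathcal{T}$ by
\[
\tau g_j=(\tau\ell_j)(\tau\ell'_j)(1+\widetilde\delta_j)\qquad\text{or}\qquad(\tau\ell_j)(\tau g_j)=1+\widetilde\delta_j,
\]
according as $g_j$ is the product of $\ell_j,\ell_j'$ or the reciprocal of $\ell_j$. For all other $j$, put $\widetilde\delta_j=\delta_j$. Since $\delta_j\in\mathbb{K}$, equation \eqref{eq:almost} gives $1+\widetilde\delta_j=(1+\delta_j)(1+\zeta)^{\mp1}$. Thus
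\[
\nu(\widetilde\delta_j-\delta_j)>\sigma=\nu(\delta_j).
\]

Let $\psi$ substitute $\widetilde\delta$ for $\delta$. It changes each monomial by a quantity of strictly larger valuation. So $\nu(\psi F-F)>\nu(F)$ for every nonzero polynomial $F$. It follows that $\psi$ extends to rational functions, with values in the fraction field of $\mathcal{T}$, and the same inequality holds for them.

By the definition of $\widetilde\delta_j$ and induction on $j$, we have $\psi g_j=\tau g_j$ for all $j\le t$. The operand $\ell$ is an affine combination of these gates and the inputs, so $\psi\ell=\tau\ell$. Therefore
\[
\nu(\ell-\tau\ell)>\nu(\ell).
\]
Since $Q\in\mathcal{U}$, we also have $\nu(\ell-P/Q_0)>\nu(\ell)$, where $Q_0\in\mathbb{K}$ is the constant term of $Q$. Applying $1-\tau$ gives $\nu(P-\tau P)>\nu(P)$. So $\tau$ deletes no term of $\ini(P)$.
\end{proof}

It remains to show that such a range of widths usually exists. For a single $\rho$, the algorithm has enough steps to make $\phi_{t,\rho}$ pass through $[0,\sigma]$ at some time. It cannot do so for many values of $\rho$ at the same time.

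\begin{lemma}\label{lem:prob}
Fix $t$. Given $w_1,\dots,w_k$, the probability that
\begin{equation}\label{eq:bad}
0\le\phi_{t,3^hr}(w)\le\sigma\qquad\text{for all }h=0,\dots,p-1
\end{equation}
is at most $(\sigma/r)^p$.
\end{lemma}
\begin{proof}
Each finite quantity in \eqref{eq:phi} is a constant, determined by $w_1,\dots,w_k$, plus the weight of $x^{\alpha+\alpha'}$. Let $\pi$ permute only hidden indices. As $\varphi_\pi$ fixes $f$, we have $f_{\pi\alpha}=\varphi_\pi(f_\alpha)$. On $\mathbb{K}$ the map $\varphi_\pi$ acts only on coefficients, so $\nu(f_{\pi\alpha})=\nu(f_\alpha)$. The same holds for $f'$.

The weights of the variables are nondecreasing in the index. By rearrangement, we may therefore restrict the infimum to those $\alpha,\alpha'$ for which $\alpha+\alpha'$ is nonincreasing. For $\rho=3^hr$, the monomial $x^{\alpha+\alpha'}$ then contains all $r$ variables of $I_{k+3^h}$, and no variable beyond $I_{k+2\cdot3^h}$. This has two consequences.
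\begin{enumerate}[\normalfont(i)]
\item The function $\phi_{t,3^hr}$ does not depend on $w_{k+3^{h'}}$ for $h'>h$.
\item Increasing $w_{k+3^h}$ by $\theta>0$ increases a finite value of $\phi_{t,3^hr}$ by at least $r\theta$.
\end{enumerate}
Condition on all weights except $w_{k+3^h}$. By (i), this decides the conditions in \eqref{eq:bad} with index less than $h$. By (ii), the condition with index $h$ confines $w_{k+3^h}$ to an interval of length at most $\sigma/r$. The lemma follows by induction on $h$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:jump}]
The event \eqref{eq:bad} is empty for $t=0$. It is measurable, because the reference path is determined by finitely many linear inequalities in $w$ and the infimum in \eqref{eq:phi} is countable. By Lemma~\ref{lem:prob} and \eqref{eq:small}, the probability that it occurs for some $k\le q-J$ and some $t\le s$ is at most $qs\,d^{-4}\le1/d$.

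Suppose that it never occurs, and take $\ell=P/Q$ and $t$ as in Lemma~\ref{lem:trunc}. All the $\phi_{t,\rho}$ are nonnegative, so $\phi_{t,3^hr}>\sigma$ for some $h<p$. Hence every monomial of $\ini(P)$ has fewer than $3^hr\le Jr$ hidden variables. By \eqref{eq:sorted}, the reach of $\ell$ is at most $k+J$.
\end{proof}

\subsection{Counting vertices}

We use Milnor's theorem \cite{Milnor}: if a subset of $\mathbb{R}^N$ is defined by polynomial equations of degree at most $D$, then the sum of its Betti numbers is at most $D(2D-1)^{N-1}$. For a subset of $\mathbb{C}^N$ defined by equations of degree at most two, this sum is therefore less than $9^N$.

\begin{lemma}\label{lem:vertices}
Choose at most $d$ nonzero operands on $\Gamma(w)$. Let $\Pi$ be the product of their numerators and of the numerators of all divisors on $\Gamma(w)$. Then the Newton polytope of $\Pi$ has at most $9^{3d+4s}$ vertices.
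\end{lemma}
\begin{proof}
Write $z=(x,\delta)$ and $N=d+s$, and let $\Omega=\{z\in(\mathbb{C}^\times)^N:\Pi(z)\ne0\}$.

We first describe $\Omega$ by quadratic equations. Introduce a variable for the reciprocal of each coordinate of $z$, and one for the reciprocal of each chosen operand. For the $t$th gate on the path, introduce variables $v_t,g_t$ and the equations
\[
v_t=\ell_t\ell'_t\quad\text{or}\quad v_t\ell_t=1,\qquad\text{and}\qquad g_t=v_t(1+\delta_t).
\]
Operands are affine in $x$ and the $g_t$, so all equations have degree at most two. There are at most $2N+d+2s=3d+4s$ variables. Where the numerators of the earlier divisors are nonzero, an operand is defined, and it vanishes exactly when its numerator does. By induction along the path, projection to $z$ is a homeomorphism from the solution set onto $\Omega$. Hence $\dim H_N(\Omega;\mathbb{C})\le9^{3d+4s}$.

Now write $\Pi=\sum_\alpha c_\alpha z^\alpha$, and let $\beta$ be a vertex of the Newton polytope. Choose a linear functional that is minimized on the polytope only at $\beta$. Taking radii that are the corresponding powers of a small number, we get a torus $T_\beta=\{z:\lvert z_i\rvert=R_i\}$ on which
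\[
\lvert c_\beta z^\beta\rvert>\sum_{\alpha\ne\beta}\lvert c_\alpha z^\alpha\rvert.
\]
Thus $T_\beta\subseteq\Omega$. For any vertex $\beta'$, expand $z^{\beta'}/\Pi$ on $T_\beta$ as a geometric series. Each exponent is $\beta'-\beta$ plus a sum of vectors $\alpha-\beta$ with $\alpha\ne\beta$. The functional is positive on such an exponent unless $\beta'=\beta$ and the sum is empty. Therefore
\[
\frac{1}{(2\pi\sqrt{-1})^N}\int_{T_\beta}\frac{z^{\beta'}}{\Pi(z)}\,\frac{dz_1}{z_1}\wedge\dots\wedge\frac{dz_N}{z_N}=
\begin{cases}1/c_\beta&\text{if }\beta'=\beta,\\0&\text{if }\beta'\ne\beta.\end{cases}
\]
These forms are holomorphic of top degree on $\Omega$, hence closed. So the classes of the $T_\beta$ are linearly independent in $H_N(\Omega;\mathbb{C})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $w$ so that the conclusion of Proposition~\ref{prop:jump} holds and $w_1,\dots,w_q,\sigma$ are linearly independent over $\mathbb{Q}$. Put $k_0=0$. While $k_{j-1}<q$, let $P_j/Q_j$ be the first operand on $\Gamma(w)$ of reach greater than $k_{j-1}$, and let $k_j$ be its reach. It exists by Lemma~\ref{lem:end}. We obtain
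\[
0=k_0<k_1<\dots<k_m=q,\qquad k_j-k_{j-1}\le J.
\]
Form $\Pi$ as in Lemma~\ref{lem:vertices} from these $m\le d$ operands.

Perturb the weights of the $d+s$ variables slightly, so that they become linearly independent over $\mathbb{Q}$ and strictly increasing on $x_1,\dots,x_d$. Each numerator $P$ in the product then has a unique lightest monomial, and this monomial belongs to $\ini(P)$. By \eqref{eq:sym} and the exchange argument used for \eqref{eq:sorted}, the $x_i$ in the lightest monomial of $P_j$ are exactly $x_1,\dots,x_{n_j}$, for some $n_j$.

By the linear independence of $w_1,\dots,w_q,\sigma$, all monomials of $\ini(P_j)$ have the same degree in each of the layers $I_1,\dots,I_q$. So $n_j\in I_{k_j}$. The numbers $n_1<\dots<n_m$ therefore cut $\{1,\dots,d\}$ into intervals of length at most $(J+1)r\le2Jr$.

Now permute the perturbed weights of the $x_i$ by $\pi\in S_d$. By \eqref{eq:sym}, the lightest monomial of each numerator is permuted in the same way. The product of these monomials gives a vertex of the Newton polytope of $\Pi$. That polytope is the Minkowski sum of the Newton polytopes of the factors, and a vertex of a Minkowski sum determines its summands. Hence the vertex determines all the sets $\pi\{1,\dots,n_j\}$.

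The number of such chains of sets is a multinomial coefficient, and it is at least $d!/(2Jr)^d$. By Lemma~\ref{lem:vertices}, \eqref{eq:param}, and \eqref{eq:small},
\[
9^{3d+4s}\ge\Bigl(\frac{d}{2eJr}\Bigr)^d\ge\Bigl(\frac{d^{\gamma/4}}{3^{p+2}}\Bigr)^d.
\]
Take logarithms and use $p\le8/\gamma+1$ and $16\ln9<36$. This gives
\[
s\ge\frac{\gamma\,d\ln d}{16\ln9}-\Bigl(\frac1\gamma+\frac98\Bigr)d\ge\frac{\gamma}{36}\,d\ln d-\frac{3d}{\gamma}.\qedhere
\]
\end{proof}

\subsection{Consequences}

Theorem~\ref{thm:lower} and Corollary~\ref{cor:stable} together determine the cost.

\begin{corollary}[Optimality of superfast inversion]\label{cor:tight}
Fix $0<\gamma<1$, and let $C_1\ln d\le C\le d^{1-\gamma}$. For each problem in Theorem~\ref{thm:lower}, the least cost of a $C$-stable algorithm is $\Theta(d\log d)$, with implied constants that depend only on $\gamma$.
\end{corollary}

This answers the question for matrices in the following form. Consider algorithms that invert $n\times n$ matrices over an $S_d$-extension by one sequence of block operations for all $n$, and that are $C$-stable for $n=1$, with $C$ as in Corollary~\ref{cor:tight}. Setting $n=1$ shows that they need $\Omega(d\log d)$ block multiplications and inversions. The algorithm of Theorem~\ref{thm:upper} is one of them and attains this order.

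The logarithm in problem (a) comes from working over the base field. With arbitrary real constants, the real and imaginary parts of the conjugates are available at no cost. Inverting the conjugates one at a time is then $1$-stable and costs at most $5d/2$. In problems (b) and (c), no choice of real constants helps.

The bound in Theorem~\ref{thm:lower} is uniform in $\gamma$. So it also says how unstable a faster method would be.

\begin{corollary}[Precision at linear cost]
For each problem in Theorem~\ref{thm:lower}, a $C$-stable algorithm of cost $O(d)$ must have $C\ge d\exp\bigl(-O(\sqrt{\ln d})\bigr)$.
\end{corollary}
\begin{proof}
We may assume $C<d$. Write $\max(C,1)=d^{1-\gamma}$ with $0<\gamma\le1$. Theorem~\ref{thm:lower} gives $\gamma\ln d=O(1/\gamma)$, so $\gamma\ln d=O(\sqrt{\ln d})$. For large $d$ this forces $\gamma<1$, and then $C=d^{1-\gamma}$.
\end{proof}

Finally, the accuracy of the output was used only in Lemma~\ref{lem:end}, and only through its norm. Theorem~\ref{thm:lower} therefore also holds for algorithms that merely estimate $\lVert X^{-1}\rVert$ within a factor independent of $X$, under the same condition on the unit roundoff.

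\section{Conclusion}

For logarithmically stable direct methods, the five operations of Frobenius inversion become $\Theta(d\log d)$ over a generic extension of degree $d$ of a real field, and the same order governs Hankel and Toeplitz systems. Two questions remain open. The first is whether the lower bound holds in exact arithmetic. The second concerns quadratic towers. There, repeated use of the relative norm inverts a scalar at cost $O(d)$, but it may square the condition number at every level. We do not know whether stability forces a logarithmic factor in that case.

\end{document}
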